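\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\renewcommand{\H}{\mathcal H^1}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\TC}{TC}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\title{On closed curves with the longest maximal distance minimizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
For a compact set $M\subset\R^n$ and $r>0$, let $\ell_r(M)$ be the least length of a connected set passing within distance $r$ of every point of $M$. We ask which closed curve $M$ of a given length $L$ has the largest $\ell_r(M)$.

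For small $r$ the circle wins among convex curves with radius of curvature greater than $r$, but not among all curves. We prove that every closed curve satisfies $\ell_r(M)\le L-8r+Cr^2/L$ with an absolute constant $C$. The coefficient $8$ and the order of the remainder are optimal, and the asymptotically extremal curves are the equiangular hexagons. For $r\ge L/8$ we show that a doubled segment is extremal.
\end{abstract}

\maketitle

\section{Preliminaries}

\subsection{Introduction}
Let $M\subset\R^n$, $n\ge2$, be compact and let $r>0$. Put
\[
F_M(\Sigma):=\max_{y\in M}\dist(y,\Sigma),\qquad
\ell_r(M):=\min\{\H(\Sigma):\ \Sigma\text{ compact and connected},\ F_M(\Sigma)\le r\}.
\]
The sets attaining the minimum are the (maximal distance) \emph{minimizers}. If $M$ is a set of customers, each of whom must be within $r$ of a pipeline, then $\ell_r(M)$ is the cost of serving $M$. Minimizers exist and contain no loops, by the work of Miranda, Paolini and Stepanov~\cite{MPS,PS}; see~\cite{survey} for a survey.

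Minimizers have been described for two kinds of closed curves. If $M$ is a convex planar curve with radius of curvature greater than $r$, a \emph{horseshoe} is a curve $\Sigma$ with $F_M(\Sigma)\le r$ that consists of an arc of the inner $r$-parallel curve of $M$, prolonged at both ends by tangent segments.
\begin{itemize}
\item[(a)] Cherkashin and Teplitskaya~\cite{CT} proved that every minimizer is a horseshoe if the minimal radius of curvature exceeds $5r$, or if $M$ is a circle of radius greater than $4.98r$. For a circle of length $L$ this gives $\ell_r=L-(2\pi+2)r+o(r)$ as $r\to0$, where $2\pi+2\approx8.283$.
\item[(b)] Cherkashin, Gordeev, Strukov and Teplitskaya~\cite{rect} treated rectangles for small $r$. For perimeter $L$ they obtained $\ell_r=L-cr+o(r)$ with $c\approx8.474$.
\end{itemize}
For a general rectifiable curve it is known that $\ell_r(M)\to\H(M)$ as $r\to0$; see~\cite{ACMN}.

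These values lead to an isoperimetric question: \emph{which closed curve of length $L$ is the most expensive to serve?} It does not appear in the list~\cite{open}, and we have not met it elsewhere. The horseshoe suggests an answer. It saves $r$ per radian of turning and about $2r$ at its gap, and no closed curve turns by less than $2\pi$. So one expects the circle to be extremal. We show that this is true in the class of curves for which horseshoes are defined, and false in general: the least possible saving is $8r$ to first order, and it is attained by hexagons.

Subsections~\ref{tc} and~\ref{not} collect classical facts and notation. Section~\ref{mr} states the results, and Subsection~\ref{op} reduces the main theorem to several lemmas. These are proved in Section~\ref{pr}.

\subsection{Total curvature}\label{tc}
A \emph{closed polygon} $P$ is given by a cyclic sequence of points $x_1,\dots,x_m\in\R^n$ with $x_{i+1}\ne x_i$. Let $e_i$ be the unit vector from $x_i$ towards $x_{i+1}$, and let $\alpha_i:=\angle(e_{i-1},e_i)\in[0,\pi]$ be the \emph{exterior angle} at $x_i$. The \emph{total curvature} of $P$ is $\TC(P):=\sum\alpha_i$. For a general closed curve it is the supremum over inscribed polygons. We use the following facts (see~\cite{Mil,Sul}).
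\begin{enumerate}
\item If $P'$ is inscribed in $P$, then $\TC(P')\le\TC(P)$.
\item (Fenchel) $\TC(P)\ge2\pi$. Equality holds only for planar convex polygons, including doubled segments.
\item (F\'ary--Milnor) A nontrivial knot in $\R^3$ has total curvature at least $4\pi$.
\end{enumerate}

\subsection{Notation}\label{not}
\begin{itemize}
\item A \emph{closed curve of length $L$} is a map $\gamma\colon\T=\R/L\mathbb Z\to\R^n$ parameterized by arc length. Self-intersections are allowed. We often identify a curve with its image.
\item $[AB]$ is a segment and $|AB|$ is its length. For $D\subset\T$, $|D|$ is the Lebesgue measure. We write $x_+:=\max(x,0)$.
\item $\Sigma$ \emph{covers} $M$ if $F_M(\Sigma)\le r$. By the triangle inequality,
\begin{equation}\label{trans}
\ell_r(M)\le\ell_{r-t}(K)\qquad\text{whenever }F_M(K)\le t<r.
\end{equation}
\item Sets converge in the Hausdorff distance. Recall that $\H$ is lower semicontinuous on compact connected sets (Go\l\k{a}b's theorem), and that such a set of finite length is arcwise connected and locally connected; see~\cite{AT}.
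\item A \emph{convex curve} $M$ is the boundary of a planar convex body $N=\conv M$. Its \emph{minimal radius of curvature} is the largest $\rho$ such that $N$ is a union of closed discs of radius $\rho$. If $\rho>r$, then $N$ is the closed $r$-neighbourhood of a convex body $N_r$ with $C^1$ boundary.
\end{itemize}

\section{Main results}\label{mr}

\begin{definition}
An \emph{equiangular hexagon} is a planar convex polygon with six sides and all interior angles equal to $2\pi/3$. If some of the side lengths are set to zero, we call it \emph{degenerate}.
\end{definition}

\begin{theorem}\label{main}
\begin{itemize}
\item[(i)] There is an absolute constant $C$ such that, for every closed curve $M\subset\R^n$ of length $L$ and every $r>0$,
\[
\ell_r(M)\le L-8r+C\frac{r^2}{L}.
\]
\item[(ii)] If $M$ is an equiangular hexagon with perimeter $L$ and longest side $a$, then
\[
\ell_r(M)=L-8r+\frac{3r^2}{2a}+o(r^2)\qquad(r\to0).
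\]
\item[(iii)] Let $M_k\subset\R^n$ be closed curves of length $L$, let $r_k\to0$, and suppose that $\ell_{r_k}(M_k)\ge L-8r_k-o(r_k)$. Then, after translations, a subsequence of $M_k$ converges to a possibly degenerate equiangular hexagon of perimeter $L$.
\end{itemize}
\end{theorem}

For a fixed curve the degenerate hexagons drop out.

\begin{corollary}\label{fixed}
Every closed curve $M$ of length $L$ satisfies
\[
\liminf_{r\to0}\frac{L-\ell_r(M)}{r}\ge2+\frac3\pi\TC(M).
\]
The left-hand side equals $8$ if and only if $M$ is a nondegenerate equiangular hexagon. It is at least $14$ for a nontrivial knot.
\end{corollary}

For large $r$ the question has an exact answer. The case $r=L/4$ of the next theorem is the classical fact that a closed curve of length $L$ lies in a ball of radius $L/4$; see~\cite{Nit}.

\begin{theorem}\label{large}
Every closed curve $M\subset\R^n$ of length $L$ satisfies $\ell_r(M)\le\max\{L-6r,\ L/2-2r,\ 0\}$. Hence for $r\ge L/8$ the largest value of $\ell_r(M)$ is $(L/2-2r)_+$, and it is attained by a doubled segment.
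\end{theorem}

The circle is extremal under a curvature bound.

\begin{theorem}\label{circle}
Let $R>4.98r$. Among the convex curves of length $2\pi R$ with minimal radius of curvature greater than $r$, the circle is the unique maximizer of $\ell_r$.
\end{theorem}

The bound $r$ on the radius of curvature cannot be replaced by $cr$ for any $c<1$.

\begin{example}
Let $M$ be an equiangular hexagon of perimeter $L$, let $0\le c<1$, and let $M^c$ be the boundary of the planar closed $cr$-neighbourhood of $\conv M$. It has minimal radius of curvature $cr$ and length $L'=L+2\pi cr$. For small $r$, Lemma~\ref{hex} below gives $\ell_r(M^c)\ge L'-(8+(2\pi-6)c)r$. This exceeds the value $L'-(2\pi+2)r+o(r)$ for the circle of length $L'$.
\end{example}

We do not determine the best coefficient of $r^2/L$ in Theorem~\ref{main}(i), nor the exact maximizers for a fixed $r<L/8$.

\subsection{The outline of the proof}\label{op}

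We begin with the lower bounds. As in~\cite{CT,rect}, we obtain them by closing a minimizer into a loop at the cost of $2r$.

\begin{lemma}\label{hex}
Let $M$ be an equiangular hexagon of perimeter $L$. Then the expansion in Theorem~\ref{main}(ii) holds. Moreover, $\ell_r(M^c)\ge L-8r+6cr$ for fixed $c\in[0,1)$ and all small $r$.
\end{lemma}

For the upper bound we shrink a polygon. Moving a vertex with exterior angle $\alpha$ along its bisector at unit speed saves length at the rate $2\sin(\alpha/2)$. We need a total rate of $6$, and for a square this gives only $4\sqrt2$. So we move the vertices with $\alpha>\pi/3$ faster and let each of them leave a branch behind. The straight skeleton of a planar polygon~\cite{skel} is traced in a similar way. Here the speeds are different, the edges may rotate, and the branches are dragged along. The resulting rate is the function $\sigma$ below.

\begin{definition}
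Put $\sigma(\alpha):=2\sin(\alpha/2)$ for $0\le\alpha\le\pi/3$, and $\sigma(\alpha):=1+\alpha-\pi/3$ for $\pi/3\le\alpha\le\pi$. The \emph{excess} of a closed polygon $P$ is $E(P):=\sum\sigma(\alpha_i)-6$.
\end{definition}

The hexagon appears because $\sigma(\alpha)/\alpha$ is smallest at $\alpha=\pi/3$.

\begin{lemma}\label{excess}
Every closed polygon $P$ satisfies
\begin{equation}\label{exc}
E(P)\ge\frac3\pi\bigl(\TC(P)-2\pi\bigr)+\frac1{30}\sum_i\dist\bigl(\alpha_i,\{0,\pi/3\}\bigr),
\end{equation}
and both terms on the right are nonnegative. Suppose that $E(P_k)\to0$ and the lengths of $P_k$ tend to $L>0$. Then $P_k$ has at least six vertices for large $k$, and, after translations, a subsequence converges to a possibly degenerate equiangular hexagon of perimeter $L$.
\end{lemma}

In the next lemma $P_t$ is the shrinking polygon, and the arcs $I_i(t)$ parameterize the branches attached to its vertices.

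\begin{lemma}\label{flow}
Let $\gamma\colon\T\to\R^n$ be a closed polygon of length $L$ with $m$ vertices, and let $0<\varepsilon<1$. There are $T>0$, a map $X\colon\T\times[0,T]\to\R^n$, an increasing family of closed sets $D_t\subset\T$ with $D_T=\T$, and a function $S$ on $[0,T]$ with the following properties.
\begin{itemize}
\item[(i)] $X(\cdot,0)=\gamma$, and $X(s,t)$ is $1$-Lipschitz in each variable.
\item[(ii)] For $t<T$ the set $D_t$ consists of at most $m$ disjoint closed arcs $I_i(t)$, possibly points. The map $X(\cdot,t)$ sends both ends of $I_i(t)$ to one point $x_i(t)$. It maps the complementary arcs isometrically onto the edges of the closed polygon $P_t$ with vertices $x_i(t)$.
\item[(iii)] For all but finitely many $t$ and all $s\notin D_t$, the map $X$ is $C^1$ near $(s,t)$ and $\partial_sX\perp\partial_tX$.
\item[(iv)] $\H(X(D_t,t))\le|D_t|-S(t)$, and hence $\H(X(\T,t))\le L-S(t)$. Moreover,
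\[
S(t)\ge(6-\varepsilon)t+\int_0^tE(P_u)\,du,\qquad S(t)\ge\frac{|D_t|}2+(2-\varepsilon)t.
\]
\item[(v)] Let $Z\subset\T$ be an arc with ends outside $D_t$. For $u\le t$ let $\kappa_Z(u)$ be the sum of the exterior angles of $P_u$ at the vertices with $I_i(u)\subset Z$. Then $|D_t\cap Z|\le2\int_0^t\kappa_Z(u)\,du$.
\end{itemize}
\end{lemma}

This saves $6r$. Another $2r$ is saved by opening a gap inside an arc $Y$.

\begin{lemma}\label{cut}
In the setting of Lemma~\ref{flow}, let $r<T$ and let $Y\subset\T$ be an arc with $|Y|\ge6r$. Then
\[
\ell_r(\gamma)\le L-S(r)-2r+\frac32|D_r\cap Y|+\frac{3r^2}{|Y|}.
\]
\end{lemma}

A randomly placed $Y$ would give a remainder of order $r^{3/2}$. To reach $r^2$ we find an arc of length comparable to $L$ on which the loss $\frac32|D_r\cap Y|$ is paid for by half of the excess. This is the central lemma.

\begin{lemma}\label{central}
Let $\gamma$ be a closed polygon of length $L$ with $m$ vertices, and let $r\le10^{-6}L$. Then either $\ell_r(\gamma)\le L-9r$, or
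\[
\ell_r(\gamma)\le L-8r-\frac r2E(P)+4\cdot10^5\,\frac{r^2}L
\]
for some closed polygon $P$ that has at most $m$ vertices, has length in $[L-18r,L]$, and lies within Hausdorff distance $10r$ of $\gamma$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{main}]
Take $C=8\cdot10^6$. For $r\ge10^{-6}L$ the right-hand side in (i) is at least $L$, so there is nothing to prove. For smaller $r$ and polygonal $M$, (i) follows from Lemma~\ref{central}, since $E\ge0$. Approximation by inscribed polygons and~\eqref{trans} give the general case. Part (ii) is contained in Lemma~\ref{hex}.

For (iii), inscribe in $M_k$ a polygon $\gamma_k$ for which both the Hausdorff distance to $M_k$ and the loss of length are at most $r_k/k$. Put $r_k':=(1-1/k)r_k$. By~\eqref{trans}, $\ell_{r_k'}(\gamma_k)\ge L-8r_k'-o(r_k')$. So for large $k$ the second alternative of Lemma~\ref{central} holds, with polygons $P_k$ such that $E(P_k)\to0$. Now apply Lemma~\ref{excess}.
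\end{proof}

Theorem~\ref{circle} is independent of the above. For $R>r$ put
\[
h(R,r):=2(R-r)(\pi+\tan\theta-\theta)-2r,\qquad\theta:=\arccos(1-r/R).
\]

\begin{lemma}\label{average}
\begin{itemize}
\item[(i)] If $M$ is a convex curve of length $2\pi R$ with minimal radius of curvature greater than $r$, then $\ell_r(M)\le h(R,r)$. The inequality is strict unless $M$ is a circle.
\item[(ii)] Every horseshoe for a circle of radius $R>2r$ has length at least $h(R,r)$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{circle}]
By the theorem of~\cite{CT} quoted in (a), the minimizers for the circle are horseshoes. So Lemma~\ref{average} gives $\ell_r=h(R,r)$ for the circle and $\ell_r<h(R,r)$ for the other curves.
\end{proof}

\section{Proofs}\label{pr}

\begin{proof}[Proof of Lemma~\ref{hex}]
Let $V_1,\dots,V_6$ be the vertices of $M$ and let $e_i$ be the direction of $[V_iV_{i+1}]$. Then $b_i:=e_i-e_{i-1}$ is the unit inner bisector at $V_i$.

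{\sc Upper bound.} Let $A$ be the midpoint of a longest side, say $[V_1V_2]$, and put $B_i:=V_i+rb_i$. From the closed polygon $B_1AB_2\dots B_6$ remove the two segments of length $r$ adjacent to $A$. The remaining polyline covers $M$, because each half of $[V_1V_2]$ and each other side has its ends within $r$ of the ends of one of its segments. Since $|B_iB_{i+1}|=|V_iV_{i+1}|-r$, its length is
\begin{equation}\label{up}
L-8r+\sqrt{(a-r)^2+3r^2}-(a-r)=L-8r+\frac{3r^2}{2a}+O(r^3).
\end{equation}

{\sc Closing a minimizer.} Let $\Sigma$ be a minimizer and let $r\to0$. Projecting onto $N=\conv M$, we may assume that $\Sigma\subset N$. Every limit of the sets $\Sigma$ is connected, contains $M$, and has length at most $L$ by Go\l\k{a}b's theorem. Hence $\Sigma\to M$.

Fix an interior point $O$ of $N$. Since $\Sigma$ is locally connected and has no loops, the polar angle about $O$ has a continuous branch on $\Sigma$. For $x\in\Sigma$ and $y\in M$ with $|xy|\le r$, continue this branch along $[xy]$ to $y$. If the value obtained never depended on $x$, we would get a branch of the polar angle on $M$ with compact graph, hence a continuous one. This is impossible. So there are a point $A\in M$ and a simple arc $\Gamma\subset\Sigma$, with both ends within $r$ of $A$, such that joining these ends to $A$ gives a closed curve $\hat\Gamma$ that winds around $O$. This curve meets every ray from $O$. Therefore $\Gamma\to M$, and Go\l\k{a}b's theorem gives $\H(\Sigma\setminus\Gamma)\to0$.

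For each $i$ take a point of $\Sigma$ within $r$ of $V_i$. Join it to $\Gamma$ by an arc $\beta_i\subset\Sigma$, possibly a point, that meets $\Gamma$ only at its end. From now on $B_i$ denotes this end. The lengths of the $\beta_i$ tend to $0$, so these arcs are disjoint and $d_i:=B_i-V_i\to0$.

The length of $\hat\Gamma$ is at most $L+2r$, while a closed polygon visiting the $V_i$ out of cyclic order is strictly longer than $L$. So for small $r$ the points $B_i$ lie on $\hat\Gamma$ in cyclic order, with $A$ between some $B_j$ and $B_{j+1}$. Put $\eta:=|B_jA|+|AB_{j+1}|-|B_jB_{j+1}|\ge0$. Since
\[
\sum_i|B_iB_{i+1}|\ge\sum_i(B_{i+1}-B_i)\cdot e_i=L-\sum_id_i\cdot b_i,
\]
we obtain
\begin{equation}\label{low}
\H(\Sigma)\ge L-2r+\eta+\sum_i\bigl(\H(\beta_i)-d_i\cdot b_i\bigr).
\end{equation}

{\sc Lower bound.} We have $\H(\beta_i)\ge\max(|d_i|,r)-r$. Hence
\[
\H(\Sigma)\ge L-8r+\eta+\sum_i\delta_i,\qquad\delta_i:=\max(|d_i|,r)-d_i\cdot b_i\ge0.
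\]
By~\eqref{up}, $\delta_i=O(r^2)$. So $|d_i|\ge(1-o(1))r$ and $\angle(d_i,b_i)\to0$, which gives $\dist(B_i,M)\ge(\sqrt3/2-o(1))r$. The function $\dist(\cdot,M)$ is concave on $N$, so the same bound holds for the distance $\Delta$ from $A$ to $[B_jB_{j+1}]$.

The distance from a point of an ellipse to its focal segment is at most the minor semi-axis. For the ellipse through $A$ with foci $B_j,B_{j+1}$ this says that
\[
(|B_jB_{j+1}|+\eta)^2\ge|B_jB_{j+1}|^2+4\Delta^2.
\]
As $|B_jB_{j+1}|\le a+o(1)$, we get $\eta\ge(3-o(1))r^2/(2a)$. This proves the expansion.

Finally, let $\Sigma\subset\conv M^c$ be a minimizer for $M^c$. Then $\H(\Sigma)\le L$, since $M$ covers $M^c$, and $M^c\to M$. The derivation of~\eqref{low} applies with $A\in M^c$ and with $\beta_i$ starting within $r$ of the point $V_i-crb_i\in M^c$. Now $\H(\beta_i)\ge|d_i+crb_i|-r\ge d_i\cdot b_i-(1-c)r$, so $\H(\Sigma)\ge L-8r+6cr$.
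\end{proof}

\begin{proof}[Proof of Lemma~\ref{excess}]
The function $g(\alpha):=\sigma(\alpha)-3\alpha/\pi$ is concave on $[0,\pi/3]$ and vanishes at both ends. Also $g(\pi/6)=2\sin(\pi/12)-1/2>\pi/180$. On $[\pi/3,\pi]$ it is affine with slope $1-3/\pi>1/30$. Thus $g(\alpha)\ge\frac1{30}\dist(\alpha,\{0,\pi/3\})$, and summation gives~\eqref{exc}. The first term there is nonnegative by Fenchel's theorem.

Let $E(P_k)\to0$. Then both terms in~\eqref{exc} tend to $0$. So for large $k$ exactly six exterior angles exceed $\pi/6$. These six tend to $\pi/3$, and the sum of the others tends to $0$. After translations and along a subsequence, the six arcs between these vertices converge to segments of total length $L$, possibly of zero length. Their edge directions converge to unit vectors $u_1,\dots,u_6$ with $\angle(u_{j-1},u_j)=\pi/3$.

Discard the segments of zero length. The exterior angles of the resulting closed polygon are at most $k_j\pi/3$, where the positive integers $k_j$ sum to $6$. By Fenchel's theorem all these bounds are equalities, and the polygon is planar and convex. So it is a possibly degenerate equiangular hexagon.
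\end{proof}

\begin{proof}[Proof of Lemma~\ref{flow}]
{\sc The speed.} For $\alpha>\pi/3$ put
\[
w_*(\alpha):=\frac{\alpha-\pi/3}{2\sin(\alpha/2)-1}.
\]
By the mean value theorem $w_*(\alpha)=1/\cos(\xi/2)$ for some $\xi\in(\pi/3,\alpha)$. Let $\delta:=\varepsilon/m$. Choose a continuous function $w$ on $[0,\pi]$ such that $w(\alpha)=\min(\alpha/\delta,1)$ on $[0,\pi/3]$, $1\le w\le w_*$ on $(\pi/3,\pi/3+\delta)$, and $w=w_*$ on $[\pi/3+\delta,\pi]$. Then
\begin{equation}\label{normal}
w(\alpha)\cos(\alpha/2)\le1.
\end{equation}
Put $c(\alpha):=w(\alpha)\sin(\alpha/2)$ and $\tilde\sigma:=2c-(w-1)_+$. We claim that
\begin{equation}\label{rates}
\sigma-\delta\le\tilde\sigma\le\sigma\le\alpha,\qquad
\tilde\sigma-c=c-(w-1)_+\ge(\alpha/\pi-\delta)_+.
\end{equation}
For $\alpha\le\delta$ this is clear. For $\alpha\ge\delta$ we have $w\ge1$ and $\tilde\sigma=1+w(2\sin(\alpha/2)-1)$. This equals $\sigma$ outside $(\pi/3,\pi/3+\delta)$, and lies in $[1,\sigma]$ inside. Moreover, by~\eqref{normal} and the convexity of the tangent,
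\[
c-(w-1)=1-w\Bigl(1-\sin\frac\alpha2\Bigr)\ge1-\tan\frac{\pi-\alpha}4\ge\frac\alpha\pi.
\]

{\sc The polygons.} Write $w_i:=w(\alpha_i)$, $c_i:=c(\alpha_i)$ and $b_i:=(e_i-e_{i-1})/|e_i-e_{i-1}|$, with $b_i:=0$ if $\alpha_i=0$. Starting from $\gamma$, solve
\[
\dot x_i=w_ib_i.
\]
Since $w(0)=0$, the right-hand side is continuous and bounded on the open set of configurations without vanishing edges. By Peano's theorem a solution exists and continues until some edge vanishes. We have $\dot x_i\cdot e_i=c_i$ and $\dot x_{i+1}\cdot e_i=-c_{i+1}$, so
\[
\frac{d}{dt}|x_ix_{i+1}|=-c_i-c_{i+1}.
\]
By~\eqref{rates} and Lemma~\ref{excess}, the perimeter decreases at the rate $2\sum c_i\ge\sum\tilde\sigma(\alpha_i)\ge6-\varepsilon$. So some edge vanishes in finite time. At that moment we merge the coinciding consecutive vertices and start a new stage. After at most $m$ stages the polygon becomes a point; this is the time $T$.

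Let $I_i(0)$ be the parameter of the $i$-th vertex of $\gamma$. Let $I_i=[p_i,q_i]$ evolve by $\dot p_i=-c_i$, $\dot q_i=c_i$, and put $D_t:=\bigcup I_i(t)$. Then $p_{i+1}-q_i=|x_ix_{i+1}|$ at all times. So two arcs meet exactly when their vertices merge, and then we merge the arcs too.

{\sc The map on the edges.} For $s\in[q_i,p_{i+1}]$ put
\[
X(s,t):=x_i+(s-q_i)e_i=x_{i+1}+(s-p_{i+1})e_i.
\]
Within a stage this is a $C^1$ map with $\partial_sX=e_i$. The vector $\partial_tX$ is affine in $s$, and at the two ends it equals $\dot x_i-c_ie_i$ and $\dot x_{i+1}+c_{i+1}e_i$. These are the components of $\dot x_i$ and $\dot x_{i+1}$ orthogonal to $e_i$, and by~\eqref{normal} their norms are at most $1$. Hence $\partial_tX\perp\partial_sX$ and $|\partial_tX|\le1$. This gives (ii) and (iii).

{\sc The map on the branches.} Consider a stage beginning at time $t_0$, and put
\[
U_i(t):=\int_{t_0}^t\min(w_i,1)\,b_i\,du,\qquad y_i:=x_i-U_i.
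\]
By~\eqref{rates}, $|\dot y_i|=(w_i-1)_+\le c_i$. Define $X(\cdot,t)$ on $I_i(t)$ by
\[
X(s,t):=U_i(t)+\begin{cases}X(s,t_0),&s\in I_i(t_0),\\ y_i(u),&s\in\{p_i(u),q_i(u)\},\quad t_0\le u\le t.\end{cases}
\]
Since $|\dot y_i|\le|\dot p_i|=|\dot q_i|$, this is well defined and, by induction on the stages, $1$-Lipschitz in $s$. It equals $x_i(t)$ at the ends of $I_i(t)$, and $|\dot U_i|\le1$. This proves (i).

The set $X(I_i(t),t)$ is a translate of $X(I_i(t_0),t_0)\cup y_i([t_0,t])$. Summing over the vertices and the stages, we get
\[
\H(X(D_t,t))\le\int_0^t\sum_i(w_i-1)_+\,du=|D_t|-S(t),\qquad S(t):=\int_0^t\sum_i\tilde\sigma(\alpha_i)\,du,
\]
because $|D_t|=\int_0^t2\sum c_i\,du$. By~\eqref{rates} and Fenchel's theorem,
\[
\sum_i\tilde\sigma(\alpha_i)\ge6+E(P_u)-\varepsilon,\qquad\sum_i(\tilde\sigma(\alpha_i)-c_i)\ge2-\varepsilon.
\]
Integration gives (iv). Finally, $|I_i|$ grows at the rate $2c_i\le2\tilde\sigma(\alpha_i)\le2\alpha_i$, which gives (v).
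\end{proof}

\begin{proof}[Proof of Lemma~\ref{cut}]
Put $a:=|Y|$ and let $Y_0$ be the open middle subarc of $Y$ of length $2r$. Let $\tau\colon\T\to[0,r]$ equal $0$ on $Y_0$, equal $r$ outside $Y$, and interpolate linearly in between. Its slopes there are $\pm\lambda$, where $\lambda:=2r/(a-2r)\le1/2$. Put
\[
z(s):=X(s,\tau(s)),\qquad\Sigma:=z(\T\setminus Y_0).
\]
The set $\Sigma$ is compact and connected. It covers $\gamma$, because $|z-\gamma|\le r$ everywhere and $z=\gamma$ at the ends of $Y_0$.

The map $z$ is $(1+\lambda)$-Lipschitz. By Lemma~\ref{flow}(iii), $|z'|\le\sqrt{1+\lambda^2}$ almost everywhere on $Y\setminus(Y_0\cup D_r)$. Hence
\[
\H(z(Y\setminus Y_0))\le(a-2r)\Bigl(1+\frac{\lambda^2}2\Bigr)+\lambda|D_r\cap Y|\le a-2r+\frac{3r^2}a+\frac12|D_r\cap Y|.
\]
By Lemma~\ref{flow}(iv),
\[
\H(z(\T\setminus Y))\le|D_r|-S(r)+|\T\setminus(Y\cup D_r)|=L-a-S(r)+|D_r\cap Y|.
\]
It remains to add the two estimates.
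\end{proof}

\begin{proof}[Proof of Theorem~\ref{large}]
First we check that every compact connected set $K$ of finite length satisfies
\begin{equation}\label{trim}
\ell_t(K)\le(\H(K)-2t)_+.
\end{equation}
Joining the points of a fine net of $K$ one by one by arcs and using~\eqref{trans}, we reduce to the case when $K$ is a finite topological tree. Let $d$ be the length of a longest path in $K$, and let $o$ be its midpoint. Every point of $K$ is within $t$ of the intrinsic ball of radius $(d/2-t)_+$ about $o$. This ball is either a point or misses two arcs of length $t$. This proves~\eqref{trim}.

By~\eqref{trans} we may assume that $M$ is a polygon, and apply Lemma~\ref{flow}. If $r\le T$, then $X(\T,r)$ covers $M$ and has length at most $L-(6-\varepsilon)r$. If $r>T$, put $K:=X(\T,T)$. Then $F_M(K)\le T$ and $\H(K)\le L/2-(2-\varepsilon)T$. So~\eqref{trans} and~\eqref{trim} give $\ell_r(M)\le(L/2-2r+\varepsilon r)_+$. Letting $\varepsilon\to0$ proves the inequality.

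For $r\ge L/8$ we have $L-6r\le L/2-2r$, and a set covering a segment of length $L/2$ has diameter at least $L/2-2r$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{average}]
{\sc Proof of (i).} For $A\in M$ let $\Sigma_A$ be the boundary of $\conv(N_r\cup\{A\})$ with the two segments of length $r$ adjacent to $A$ removed. We show that $\Sigma_A$ covers $M$, and then average its length over $A$.

Let $\nu_s:=(\cos s,\sin s)$. For $Q\in M$ let $\nu_{t(Q)}$ be the outer normal at $Q$, and let $y_s(Q)$ be the distance from $Q$ to the support line of $N$ with outer normal $\nu_s$. The derivative of $y_s$ with respect to counterclockwise arc length is $\sin(t-s)$. Since $Q-r\nu_{t(Q)}\in N_r$, we have
\begin{equation}\label{depth}
y_s\ge r(1-\cos(t-s)).
\end{equation}
In particular, $|t-s|\le\pi/2$ (modulo $2\pi$) wherever $y_s\le r$.

Let $[AB]$ be one of the two tangent segments from $A$ to $N_r$, with outer normal $\nu_s$. The set $\Sigma_A\cap N_r$ covers $M$ outside the two arcs of the form ``from $A$ to $B+r\nu_s$'', so it suffices to consider such an arc. Take coordinates $(\xi,\zeta)$ with $A=(0,0)$, $B=(d,0)$, $d\ge r$, and $\nu_s=(0,1)$. The arc runs monotonically from $(0,0)$ to $(d,r)$. By~\eqref{depth} its slope angle $\psi$ satisfies $\cos\psi\ge\zeta/r$. Integrating $d\xi=\cot\psi\,d\zeta$ gives $\xi\ge r-\sqrt{r^2-\zeta^2}$. So the arc is covered by $[r,d]\times\{0\}\subset\Sigma_A$.

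Cauchy's formula for the perimeter gives
\begin{equation}\label{cauchy}
\H(\Sigma_A)=2\pi(R-r)-2r+\int_0^{2\pi}(r-y_s(A))_+\,ds.
\end{equation}
For $0<u\le r$ consider the cap $M_{s,u}:=\{Q\in M:y_s(Q)\le u\}$, and put
\[
\theta_u:=\arccos(1-u/R),\qquad f_u(\psi):=1-\frac{|\sin\psi|}{\sin\theta_u}.
\]
Along the cap $y_s$ decreases from $u$ to $0$ and then increases to $u$, so $\int_{M_{s,u}}|\sin(t-s)|\,d\H=2u$. For $|\psi|\le\pi/2$ the sign of $f_u(\psi)$ is that of $\theta_u-|\psi|$. Therefore
\begin{equation}\label{cap}
\H(M_{s,u})-\frac{2u}{\sin\theta_u}=\int_{M_{s,u}}f_u(t-s)\,d\H\le\int_{\{|t-s|<\theta_u\}}f_u(t-s)\,d\H.
\end{equation}
The integral of the right-hand side over $s$ is $2\pi R\int_{-\theta_u}^{\theta_u}f_u=4\pi R\theta_u-4\pi u/\sin\theta_u$. Hence $\int_0^{2\pi}\H(M_{s,u})\,ds\le4\pi R\theta_u$. By Fubini's theorem, the mean over $A\in M$ of the integral in~\eqref{cauchy} is
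\[
\frac1{2\pi R}\int_0^r\!\int_0^{2\pi}\H(M_{s,u})\,ds\,du\le2\int_0^r\theta_u\,du=2(R-r)(\tan\theta-\theta).
\]
Thus $\ell_r(M)\le h(R,r)$.

If equality holds, then~\eqref{cap} is an equality for almost all $(s,u)$. Let $\mu$ be the image of arc length under $Q\mapsto t(Q)$. For almost all $(s,u)$ it has no atom at $s\pm\theta_u$, and then $M_{s,u}=\{|t-s|<\theta_u\}$ up to a null set. Integrating the derivative of $y_s$ over one half of the cap, we get
\[
\int_s^{s+\theta_u}\sin(t-s)\,d\mu(t)=u=R\int_s^{s+\theta_u}\sin(t-s)\,dt.
\]
So $\mu=R\,dt$ on $(s,s+\theta)$ for almost every $s$, and hence everywhere. This means that $M$ is a circle.

{\sc Proof of (ii).} Put $\rho:=R-r$. The arc of $M$ lying over the missing part of the inner circle is covered by the two tangent segments, and each segment covers its own end of this arc. So some point $A$ of the arc is within $r$ of both. Let $d_1,d_2$ be the lengths of the segments, and let $\varphi_1,\varphi_2$ be the angular distances along the arc from its ends to $A$. The horseshoe has length $2\pi\rho+\sum_j(d_j-\rho\varphi_j)$.

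In suitable coordinates one of the segments is $[0,d]\times\{\rho\}$ and $A=(R\sin\varphi,R\cos\varphi)$. Put $y:=\rho-R\cos\varphi$. As $A$ is within $r$ of the segment, we have $0\le\varphi<\pi/2$, $|y|\le r$, and
\[
d-\rho\varphi\ge G(\varphi):=R\sin\varphi-\sqrt{r^2-y^2}-\rho\varphi.
\]
Now $G'=y\bigl(R\sin\varphi/\sqrt{r^2-y^2}-1\bigr)$. The bracket is nonnegative, because $A$ is at distance at least $r$ from $(0,\rho)$. So $G$ is smallest where $y=0$, that is, $G\ge G(\theta)=\rho(\tan\theta-\theta)-r$. The claim follows.
\end{proof}

\subsection{Proof of the central lemma}

\begin{proof}[Proof of Lemma~\ref{central}]
Apply Lemma~\ref{flow} with $\varepsilon:=r/L$. If $S(\min(r,T))\ge9r$, then the set $X(\T,\min(r,T))$ gives the first alternative. This includes the case $T\le r$, since $S(T)\ge L/2$. So assume that $r<T$ and $S(r)<9r$. By Lemma~\ref{flow}(iv),
\[
|D_r|<18r,\qquad\mathcal E:=\int_0^rE(P_t)\,dt<(3+\varepsilon)r.
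\]

{\sc Step 1: three chords that stay almost parallel.} Choose $t_0\in[0,r]$ with $E(P_{t_0})<3+\varepsilon$. By~\eqref{exc}, $\TC(P_{t_0})<10$. Divide $\T$ into $200$ equal arcs. Each $I_i(t_0)$ meets at most two of them. So for one of these arcs, say $U$, the exterior angles of $P_{t_0}$ at the vertices with $I_i(t_0)\cap U\ne\emptyset$ sum to at most $0.1$.

Since $|U\setminus D_r|>L/200-18r>3L/700$, there are points $s_0<s_1<s_2<s_3$ of $U\setminus D_r$ with $|[s_{j-1},s_j]\setminus D_r|\ge L/700$ for $j=1,2,3$. For $t\le r$ each $X(s_j,t)$ is an interior point of an edge of $P_t$. Put
\[
v_j(t):=X(s_j,t)-X(s_{j-1},t),\qquad\omega(t):=\angle(v_1,v_2)+\angle(v_2,v_3).
\]
Any two edges of $P_{t_0}$ met between $s_0$ and $s_3$ make an angle of at most $0.1$. Hence the vectors $v_j(t_0)$ have length at least $L/800$ and pairwise angles at most $0.1$. For $t\le r$ we have $|v_j(t)-v_j(t_0)|\le2r$, so each direction changes by at most $\arcsin(1600r/L)<0.002$. Therefore
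\[
\omega(t)<0.21<\pi/12\qquad(0\le t\le r).
\]

{\sc Step 2: curvature over the middle chord is bounded by the excess.} Put $Z:=[s_1,s_2]$. We claim that
\begin{equation}\label{key}
\kappa_Z(t)\le30E(P_t)\qquad(0\le t\le r).
\end{equation}
If $\kappa_Z(t)\le\pi/6$, then each angle counted in $\kappa_Z(t)$ equals its distance to $\{0,\pi/3\}$, and~\eqref{key} follows from the second term of~\eqref{exc}.

Suppose that $\kappa_Z(t)>\pi/6$. Form $P'$ from $P_t$ by replacing the parts over $[s_0,s_1]$ and $[s_2,s_3]$ with their chords. This does not change the angles counted in $\kappa_Z(t)$. Form $P''$ from $P'$ by replacing the part over $Z$ with its chord. This removes those angles, and the new angles at the ends of the chord sum to $\omega(t)$. By facts (1) and (2) of Subsection~\ref{tc},
\[
2\pi\le\TC(P'')\le\TC(P')-\kappa_Z(t)+\omega(t)\le\TC(P_t)-\frac12\kappa_Z(t).
\]
Now the first term of~\eqref{exc} gives $\kappa_Z(t)\le\frac{2\pi}3E(P_t)$, and~\eqref{key} is proved.

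{\sc Step 3: the gap.} By~\eqref{key} and Lemma~\ref{flow}(v), $|D_r\cap Z|\le60\mathcal E$. Divide $Z$ into $180$ equal arcs. One of them, $Y$, satisfies $|D_r\cap Y|\le\mathcal E/3$, and $|Y|\ge L/126000\ge6r$. Lemmas~\ref{cut} and~\ref{flow}(iv) give
\[
\ell_r(\gamma)\le L-(6-\varepsilon)r-\mathcal E-2r+\frac{\mathcal E}2+378000\,\frac{r^2}L\le L-8r-\frac{\mathcal E}2+4\cdot10^5\,\frac{r^2}L.
\]
Take $P:=P_t$ for some $t\le r$ with $rE(P_t)\le\mathcal E$. Its length is $L-|D_t|\ge L-18r$. It is the image under $X(\cdot,t)$ of the closure of $\T\setminus D_t$, and every point of $\T$ is within $9r$ of this closure. Since $|X(\cdot,t)-\gamma|\le r$, the Hausdorff distance between $P$ and $\gamma$ is at most $10r$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{fixed}]
Fix $0<\kappa<\TC(M)$, an integer $k\ge2$, and a polygon $Q$ inscribed in $M$ with $\TC(Q)>\kappa$. For small $r$ refine $Q$ to an inscribed polygon $\gamma$ for which the Hausdorff distance to $M$ and the loss of length are at most $r^2$. By~\eqref{trans}, $\ell_{r+r^2}(M)\le\ell_r(\gamma)$, so it suffices to estimate $\ell_r(\gamma)$. Apply Lemma~\ref{flow} with $\varepsilon:=r/L$.

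If $S(\min(r,T))\ge(2+\kappa)r$, then $\ell_r(\gamma)\le L-(2+3\kappa/\pi)r$. Otherwise $r<T$ and $|D_r|\le2(2+\kappa)r$. In this case each $P_t$ with $t\le r$ has an inscribed polygon whose vertices are within $O(r)$ of the corresponding vertices of $Q$. So $\TC(P_t)>\kappa$ for small $r$, and~\eqref{exc} gives $S(r)\ge(3\kappa/\pi-\varepsilon)r$. Among $k$ equal arcs of $\T$ choose $Y$ with $|D_r\cap Y|\le|D_r|/k$. Lemma~\ref{cut} yields
\[
\ell_r(\gamma)\le L-\Bigl(2+\frac{3\kappa}\pi-\frac{3(2+\kappa)}k\Bigr)r+O(r^2).
\]
Letting $r\to0$, then $k\to\infty$, and then $\kappa\to\TC(M)$ proves the inequality. The statement on knots follows from the F\'ary--Milnor theorem.

For a nondegenerate equiangular hexagon the lower limit is $8$ by Theorem~\ref{main}(ii). Conversely, suppose that it equals $8$. By Theorem~\ref{main}(iii), $M$ is a possibly degenerate equiangular hexagon of perimeter $L$. If it were degenerate, Lemma~\ref{central} applied to $M$ itself would give polygons with at most five vertices, lengths tending to $L$, and excess tending to $0$. This contradicts Lemma~\ref{excess}.
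\end{proof}

\end{document}
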